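\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{teo}{Theorem}
\newtheorem{propi}[teo]{Proposition}
\newtheorem{lema}[teo]{Lemma}
\newtheorem{coro}[teo]{Corollary}
\newtheorem{defi}{Definition}
\newtheorem{axiom}{Axiom}
\newtheorem{myex}{Example}
\newenvironment{exa}{\begin{myex}\rm}{\hfill$\vartriangle$\end{myex}}

\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\pf}{\mathord{\succ}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\sg}{\operatorname{sg}}
\newcommand{\argmax}{\operatornamewithlimits{argmax}}

\title{\bf Voting with Partial Orders:\\ How Many Voters Do the Axioms Need?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\noindent
Endriss and Fioravanti characterise extensions of the Plurality and Anti-Plurality rules to partial orders, assuming an infinite population of potential voters. We study how far this assumption can be weakened. For $m\geq 8$ alternatives, we construct a rule that satisfies their axioms for the Plurality Class, with Reinforcement restricted to electorates of up to $2^{(1/4+o(1))m^2}$ voters, and yet differs from every positional scoring rule on a profile with at most three voters. This bound is optimal up to a factor of $O(m^2)$. More generally, the population needed for the axioms to force a rule into its class on all profiles with at most $n\geq 3$ voters is $n\cdot 2^{(1/4+o(1))m^2}$ for the Plurality and Simple Plurality Classes, $\Theta(mn)$ for the Monotonic Simple Plurality Class, and at most $n+3$ for the Uniform Plurality rule. For $n\geq 4$, the first estimate also holds for the Anti-Plurality Class.
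\end{abstract}

\section{Introduction}\label{sec:intro}

We consider a group that has to choose from $m$ alternatives and whose members express their preferences as partial orders. For this setting, \citet{EF} introduce a hierarchy of generalisations of the Plurality rule and characterise each of its levels axiomatically. All their characterisations use Reinforcement, which relates the outcomes for two electorates to the outcome for their union, and all of them impose it on electorates of every size. But a group with $M$ members has reason to insist on an axiom only for electorates of at most $M$ voters. One might hope that little is lost, and that the theorems still describe the elections that are small compared to~$M$.

\begin{exa}\label{ex:intro}
Suppose every voter has a single favourite, and her influence may depend on the shape of the partial order she reports. Take six shapes $h_1,h_2,\ell_1,\ldots,\ell_4$ and four elections, each setting one voter against two, with these outcomes:
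\[
\begin{array}{ll}
h_1 \text{ defeats } \ell_1 \text{ and } \ell_2, \qquad & \ell_1 \text{ and } \ell_3 \text{ defeat } h_1,\\
h_2 \text{ defeats } \ell_3 \text{ and } \ell_4, & \ell_2 \text{ and } \ell_4 \text{ defeat } h_2.
\end{array}
\]
No assignment of points to shapes explains them, because each shape wins once and loses once. Here the discrepancy involves only twelve voters. With more shapes available, it might be hidden so well that only a huge electorate reveals a violation of the axioms.
\end{exa}

\noindent
We call the least population size at which the axioms force a rule into its class, on all profiles with at most $n$ voters, the \emph{horizon} of a characterisation. It is not evident that horizons are finite.

Our main contribution is a lower bound. Let $p_m=2^{(1/4+o(1))m^2}$ be the number of partial orders on $m$ alternatives, up to renaming. For $m\geq 8$ we construct a rule that satisfies Anonymity, Neutrality, Continuity, Faithfulness, and T-Congruity without restriction, and Reinforcement for up to $p_m/700$ voters, but that agrees with no positional scoring rule on the profiles with at most three voters (Theorem~\ref{thm:main}). With fifteen alternatives, it satisfies Reinforcement for every electorate of up to $97$ billion voters.

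We complement this with upper bounds. For $n\geq 3$, the horizons of the positional scoring rules, the Plurality Class, and the Simple Plurality Class lie between a constant multiple of $np_m$ and $8m^2np_m$. The same is true of the Anti-Plurality Class for $n\geq 4$. The explosion is caused by partial orders: on linear orders, the horizon of the positional scoring rules is at most $8m^2n$. For the Simple Plurality Class it begins exactly at three voters, as the horizon for two is at most $24m$. It disappears further down the hierarchy, where the horizon is $\Theta(mn)$ for the Monotonic Simple Plurality Class (for $n\geq 3$) and at most $n+3$ for the Uniform Plurality rule.

The characterisation of scoring rules goes back to \citet{Smith} and \citet{Young}. It was extended to abstract ballots by \citet{Myerson} and \citet{Pivato}, and to incomplete preferences by \citet{KT}. These results assume unbounded electorates, as do the characterisations of the Plurality rule by \citet{Sekiguchi} and \citet{Goto}. \citet{KQ} characterise the Plurality rule for a fixed population, using other axioms. \citet{Peters} bound the number of steps needed to derive an outcome from axioms, whereas we bound the number of voters. We are not aware of earlier bounds of the latter kind for the classes studied here.

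A related literature asks how long the cancellation conditions for an additive representation must be \citep{KPS,Scott,Fishburn,MP}, and Example~\ref{ex:intro} resembles the magic-square games of \citet{TZ}. A long violation of cancellation is not enough for our purposes, since Reinforcement might expose it one small electorate at a time. To prevent this we arrange the elections on an expander graph, an idea borrowed from proof complexity \citep{Urquhart,BW}. For the upper bounds, we combine Young's device of allowing negative numbers of voters with the Steinitz lemma, which \citet{EW} use in a similar way in integer programming.

Section~\ref{sec:model} recalls the model and defines horizons. Section~\ref{sec:results} proves the bounds and applies them to approval voting. Section~\ref{sec:conclusion} summarises them.

\section{The Model}\label{sec:model}

In this section, we recall the rules and axioms of \citet{EF} and adapt their model to a finite population.

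\subsection{Voting with Bounded Electorates}

Fix a set $A$ of $m\geq 3$ \emph{alternatives}. A \emph{ballot} is a strict partial order $\pf$ on~$A$, and $\D$ is the set of all ballots. The \emph{top} $T(\pf)$ and the \emph{bottom} $B(\pf)$ are the sets of maximal and minimal alternatives. Two ballots have the same \emph{shape} if a permutation of $A$ maps one to the other. The number $p_m$ of shapes is $2^{m^2/4+O(m\log m)}$ \citep{KR}. In particular, $p_8=16\,999$ and $p_{15}>6.8\cdot 10^{13}$ \citep{BM}.

All our rules satisfy Anonymity, so we treat a \emph{profile} as a vector $P\in\N^{\D}$ counting the voters who cast each ballot. Joining disjoint electorates amounts to adding profiles, and a ballot is identified with a single-voter profile. The \emph{size} $|x|$ of any vector is the sum of the absolute values of its entries. We write $e_i$ for unit vectors.

A \emph{voting rule} $F$ assigns to each profile a non-empty set of winners, with the convention $F(0)=A$. An \emph{$M$-rule} is defined only on profiles of size at most~$M$.

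\subsection{Classes of Voting Rules}

A \emph{positional scoring function} gives each alternative $a$ a score $s_{\pf}(a)\in\R$ in each ballot, with $s_{\sigma\pf}(\sigma a)=s_{\pf}(a)$ for all permutations $\sigma$ of~$A$. The \emph{positional scoring rule} $F_s$ elects the alternatives with the highest total score. Adding a constant to all scores of one shape does not change $F_s$, which allows us to state the definitions in normalised form.

\begin{defi}
A rule is in the \textbf{Plurality Class} if it equals some $F_s$ where, in every ballot with $T(\pf)\neq A$, the scores outside the top are $0$ and those in the top are non-negative and not all~$0$. It is in the \textbf{Simple Plurality Class} if, moreover, the top alternatives of each ballot share one score. It is in the \textbf{Monotonic Simple Plurality Class} if this score is a non-increasing function of $|T(\pf)|$, and it is the \textbf{Uniform Plurality} rule if this score is always~$1$.
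\end{defi}

\begin{defi}
A rule is in the \textbf{Anti-Plurality Class} if it equals some $F_s$ where, in every ballot with $B(\pf)\neq A$, the scores outside the bottom are $0$ and those in the bottom are non-positive and not all~$0$.
\end{defi}

\subsection{Axioms}

Together with Anonymity, the first three axioms characterise the positional scoring rules.

\begin{axiom}[Neutrality]
$F(\sigma P)=\sigma F(P)$ for every permutation $\sigma$ of $A$.
\end{axiom}

\begin{axiom}[Reinforcement]
If $F(P)\cap F(P')\neq\emptyset$, then $F(P+P')=F(P)\cap F(P')$.
\end{axiom}

\begin{axiom}[Continuity]
$F(kP+P')\subseteq F(P)$ for all sufficiently large $k$.
\end{axiom}

\noindent
The remaining axioms refer to tops and bottoms.

\begin{axiom}[Faithfulness]
$F(\pf)=T(\pf)$. \textbf{Partial Faithfulness} asks only for $F(\pf)\subseteq T(\pf)$.
\end{axiom}

\begin{axiom}[Partial Averseness]
If $B(\pf)\neq A$, then $B(\pf)\nsubseteq F(\pf)$.
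\end{axiom}

\begin{axiom}[T-Congruity]
If $a\notin F(P)$ and $a$ is in no top in $P'$, then $a\notin F(P+P')$.
\end{axiom}

\begin{axiom}[B-Congruity]
If $a\in F(P)$ and $a$ is in no bottom in $P'$, then $a\in F(P+P')$.
\end{axiom}

\begin{axiom}[Contraction]
If a voter replaces $\pf$ by $\pf'$ with $T(\pf')\subseteq T(\pf)$, then every winner in $T(\pf')$ remains a winner. \textbf{Strong Contraction} asks this of every winner outside $T(\pf)\setminus T(\pf')$.
\end{axiom}

\noindent
Each characterisation of \citet{EF} uses Anonymity, Neutrality, and Reinforcement. For the classes we study, the further axioms are as follows.
\begin{center}\small
\begin{tabular}{ll}
\toprule
Positional scoring rules & Continuity\\
Plurality Class & Continuity, Partial Faithfulness, T-Congruity\\
Simple Plurality Class & Continuity, Faithfulness, T-Congruity\\
Monotonic Simple Plurality Class & Continuity, Faithfulness, Contraction\\
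Uniform Plurality rule & Partial Faithfulness, Strong Contraction\\
Anti-Plurality Class & Continuity, Partial Averseness, B-Congruity\\
\bottomrule
\end{tabular}
\end{center}
An $M$-rule satisfies an axiom if it meets every instance in which all profiles have size at most~$M$. Continuity imposes nothing on an $M$-rule.

\begin{defi}
The \textbf{horizon} $H(m,n)$ of one of these classes is the least $M\geq n$ such that every $M$-rule satisfying the axioms of the class coincides with some member of the class on all profiles of size at most~$n$.
\end{defi}

\noindent
Restricting a rule to smaller electorates preserves the axioms. So a single counterexample with population $M\geq n$ shows that $H(m,n)>M$.

\section{Results}\label{sec:results}

In this section, we first prove an upper bound for the positional scoring rules and then turn to the individual classes. Up to and including Theorem~\ref{thm:upper}, the domain may be any set of ballots closed under permutations of~$A$, and $p$ denotes its number of shapes.

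For the next three lemmas, let $F$ be an $M$-rule satisfying Neutrality and Reinforcement, and let $K\geq 6$ be an integer with $M\geq 2mK$. A \emph{signed profile} is an integer combination of ballots. We call $z$ \emph{tied} if $F(z)=A$. Fix a cyclic permutation $\rho$ of all of $A$, and let $C(P)=P+\rho P+\cdots+\rho^{m-1}P$. By Neutrality, $C(P)$ is tied.

\begin{lema}\label{lem:signed}
$F$ extends to the signed profiles of size at most $K$ so that Neutrality and Reinforcement hold among them. Moreover, $F(z)=F(z+Z)$ whenever $|z|\leq K$ and $Z$ is a tied profile with $|Z|\leq mK$ and $z+Z\geq 0$.
\end{lema}

\begin{proof}
Let $z^-\geq 0$ be the negative part of $z$. Then $\hat z=z+C(z^-)$ is a profile of size at most $mK$, and we put $F(z)=F(\hat z)$. Adding a tied profile does not change the winners, so $F(z+Z)=F(z+Z+C(z^-))=F(\hat z)$. Applying this to $\sigma z$ and $Z=\sigma C(z^-)$ gives Neutrality. Finally, $\hat y+\hat z$ has size at most $2mK$ and is the sum of $\widehat{y+z}$ and the tied profile $C(y^-+z^--(y+z)^-)$. This gives Reinforcement.
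\end{proof}

\noindent
Within size $K$, sums of tied signed profiles are tied. So are their negatives, since $F(-z)=F(-z+z)=A$ for tied~$z$. We write $y\approx z$ if $y-z$ is tied, in which case $F(y)=F(z)$.

Now fix distinct alternatives $a,b$, let $\tau$ be the transposition exchanging them, and put $\Delta z=z-\tau z$. This operation isolates the comparison between $a$ and~$b$.

\begin{lema}\label{lem:swap}
The extension of $F$ has the following properties.
\begin{enumerate}
\item[(i)] If $|y|\leq K$ and $\tau y=-y$, then $F(y)$ is $\{a\}$, $\{b\}$, or $A$.
\item[(ii)] If $|z|\leq K/2$ and $F(z)$ meets $\{a,b\}$, then $F(z)\cap\{a,b\}=F(\Delta z)\cap\{a,b\}$.
\item[(iii)] If a permutation $\pi$ fixes $a$ and $b$, then $\Delta(\pi\pf)\approx\Delta\pf$.
\item[(iv)] If $\gamma$ is a $3$-cycle $(a\,b\,c)$, then $\Delta\pf+\Delta(\gamma\pf)+\Delta(\gamma^2\pf)$ is tied.
\end{enumerate}
\end{lema}

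\begin{proof}
(i) We have $F(-y)=\tau F(y)$. If this set meets $F(y)$, then the intersection is $F(0)=A$. Otherwise $F(y)$ is disjoint from its image under $\tau$, so it is $\{a\}$ or $\{b\}$.

(ii) By symmetry, assume $a\in F(z)$, so that $b\in F(\tau z)$. Note that $z=\tau z+\Delta z$. If $b\in F(\Delta z)$, then $F(z)=F(\tau z)\cap F(\Delta z)$, and both $F(z)$ and $F(\Delta z)$ contain $a$ and~$b$. Otherwise $F(\Delta z)=\{a\}$. Then $b\in F(z)$ is impossible, as it would give $a\in F(\tau z)$ and hence $F(z)=\{a\}$.

(iii) If $\pi$ is a transposition, then $\Delta(\pi\pf)-\Delta\pf$ is invariant under $\tau\pi$. Its set of winners thus is neither $\{a\}$ nor $\{b\}$, and it is tied by~(i). For general $\pi$, apply one transposition at a time. The partial sums telescope and have size at most~$4$.

(iv) This signed profile is the sum of $\operatorname{sgn}(\sigma)\,\sigma\pf$ over the permutations $\sigma$ of $\{a,b,c\}$. It is invariant under $\gamma$, so it is tied by~(i).
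\end{proof}

\noindent
A \emph{local order of radius $R$} on $\Z^d$ assigns a sign $\sg(v)\in\{-1,0,1\}$ to each vector of size at most $R$, subject to two conditions. First, $\sg(-v)=-\sg(v)$. Second, if $\sg(v),\sg(v')\geq 0$ and $|v+v'|\leq R$, then $\sg(v+v')=\max\{\sg(v),\sg(v')\}$. For a set $W$ that meets $\{a,b\}$, let $[W]$ be $1$, $0$, or $-1$ according as $W\cap\{a,b\}$ is $\{a\}$, $\{a,b\}$, or $\{b\}$.

Fix a ballot $\pf_t$ of each shape $t$. A \emph{labelling} selects for every ballot $\pf$ a permutation $\sigma$ with $\pf=\sigma\pf_t$. Given a labelling, put
\[
v(\pf)=e_{t,\sigma^{-1}a}-e_{t,\sigma^{-1}b}\in\Z^{mp},
\]
and extend $v$ linearly. Thus $v(z)$ records only which places $a$ and $b$ occupy.

\begin{lema}\label{lem:local}
Let $K\geq 6n$. There is a local order of radius $K/2$ on $\Z^{mp}$ such that, for every labelling, $[F(z)]=\sg(v(z))$ whenever $|z|\leq n$ and $F(z)$ meets $\{a,b\}$.
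\end{lema}

\begin{proof}
Fix $o\in A$. For $i\neq o$ choose a permutation $\sigma_i$ sending $i$ to $a$ and $o$ to $b$, and put $D_{t,i}=\Delta(\sigma_i\pf_t)$. Put $D_{t,o}=0$. Let $\Phi$ be the linear map with $\Phi(e_{t,i})=D_{t,i}$. Then $|\Phi(v)|\leq 2|v|$ and $\tau\Phi(v)=-\Phi(v)$. By Lemmas~\ref{lem:signed} and~\ref{lem:swap}(i), $\sg(v)=[F(\Phi(v))]$ is a local order of radius $K/2$.

Let $\pf=\sigma\pf_t$ with $\sigma i=a$ and $\sigma j=b$. We claim that $\Delta\pf\approx D_{t,i}-D_{t,j}$. For $j=o$ this is Lemma~\ref{lem:swap}(iii), and for $i=o$ it follows from $\Delta\pf=-\Delta(\tau\pf)$. Otherwise let $\gamma=(a\,b\,c)$ with $c=\sigma o$. The two cases just treated give $\Delta(\gamma\pf)\approx -D_{t,i}$ and $\Delta(\gamma^2\pf)\approx D_{t,j}$. Substituting these into Lemma~\ref{lem:swap}(iv), one at a time, proves the claim without exceeding size~$6$.

So $\Delta z-\Phi(v(z))$ is a sum of at most $n$ tied signed profiles of size at most~$6$, and is itself tied. Lemma~\ref{lem:swap}(ii) completes the proof.
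\end{proof}

\noindent
To pass from signs to scores we use the Steinitz lemma in the form due to \citet{GS}: for any norm on $\R^d$, a finite sequence of vectors of norm at most $\ell$ with sum zero can be reordered so that all partial sums have norm at most $d\ell$.

\begin{lema}\label{lem:steinitz}
For every local order of radius at least $d\ell$ on $\Z^d$, there is a $w\in\R^d$ such that $\sg(v)$ is the sign of $w\cdot v$ whenever $|v|\leq\ell$.
\end{lema}

\begin{proof}
As $\sg$ is odd, it suffices to have $w\cdot v>0$ if $\sg(v)=1$ and $w\cdot v\geq 0$ if $\sg(v)=0$, for all $|v|\leq\ell$. Suppose this finite rational system has no solution. By Motzkin's transposition theorem, there is then a finite sequence of such vectors with sum zero, at least one of which has sign~$1$. Reorder it so that all partial sums have size at most $d\ell$. By induction along the sequence, the total has sign~$1$. But $\sg(0)=0$.
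\end{proof}

\noindent
We obtain a version of the theorem of Smith, Young, and Myerson for finite populations.

\begin{teo}\label{thm:upper}
On a domain that is closed under permutations and has $p$ shapes, let $F$ be an $M$-rule satisfying Anonymity, Neutrality, and Reinforcement. If $M\geq 8m^2np$, then $F$ coincides with a positional scoring rule on all profiles, and indeed all signed profiles, of size at most~$n$.
\end{teo}

\begin{proof}
Apply Lemma~\ref{lem:local} with $K=4mnp$, and Lemma~\ref{lem:steinitz} with $d=mp$ and $\ell=2n$. We obtain a vector $w$, independent of the labelling, such that $[F(z)]$ is the sign of $w\cdot v(z)$ whenever $|z|\leq n$ and $a\in F(z)$.

Let $s_{\pf}(c)$ be the average of $w_{t,\sigma^{-1}c}$ over all $\sigma$ with $\pf=\sigma\pf_t$. This function is positional, and the average of $w\cdot v(z)$ over all labellings is the total score of $a$ minus that of~$b$. So if $a\in F(z)$, then $a$ scores at least as much as $b$, with equality exactly when $b\in F(z)$. By Neutrality the same holds for every pair of alternatives. Hence $F(z)=F_s(z)$.
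\end{proof}

\noindent
For linear orders we have $p=1$, so $8m^2n$ voters suffice. We show next that on $\D$ the factor $p_m$ cannot be avoided.

\subsection{The Plurality Class}

A rule in the Simple Plurality Class values the supporters of an alternative by a linear function of their shapes. We replace that function by one that behaves additively on every small electorate, but whose comparisons cannot all be explained by one linear function. We call its coordinates \emph{colours}.

\begin{lema}\label{lem:scale}
Let $r\geq 1$ and $u\geq 3$ be integers, and put $d=168u+2$. Let $X$ be the set of non-negative integer vectors of size at most $ru$ with coordinates $0,1,\ldots,d+1$. There is a function $f:X\to\R$, strictly increasing in each coordinate, with the following properties.
\begin{enumerate}
\item[(a)] If $f(x)\geq f(x')$, $f(y)\geq f(y')$, and $x+y,\,x'+y'\in X$, then $f(x+y)\geq f(x'+y')$, with equality exactly when both hypotheses are equalities.
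\item[(b)] There are finitely many pairs $x_\alpha,x'_\alpha\in X$, using only the colours $1,\ldots,d$, such that
\[
\sum_\alpha x_\alpha=\sum_\alpha x'_\alpha,\qquad |x_\alpha|+|x'_\alpha|\leq 3r,\qquad f(x_\alpha)>f(x'_\alpha+e_0).
\]
One pair has total size $2r$, and all others have total size $3r$.
\item[(c)] $f(e_0)<f(e_i)$ for all $i\geq 1$, and $f(x_\alpha)<f(e_{d+1})$ for all $\alpha$.
\item[(d)] If $r=1$, then $f$ extends to a continuous, strictly increasing function on the non-negative orthant with $f(\lambda x)=\lambda f(x)$ for all $\lambda\geq 0$.
\end{enumerate}
\end{lema}

\begin{proof}
\emph{The graph.} \citet{MSS} show that for every even $k$ there is a $3$-regular bipartite multigraph on $k$ vertices whose second largest adjacency eigenvalue is at most $2\sqrt2$. In such a graph, at least $(3-2\sqrt2)|S|(k-|S|)/k$ edges leave any vertex set $S$ \citep{AM}. Take $k=56u$. The graph is connected, and any set containing between one and two thirds of the vertices is left by at least $(3-2\sqrt2)\cdot\frac29\cdot 56u>2u$ edges.

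Split the edges into three perfect matchings. Direct one from left to right and give its arcs flow~$2$. Direct the other two from right to left and give their arcs flow~$1$. Finally, subdivide one arc by a new vertex, and call the other vertices \emph{old}. We obtain a directed graph $(V,E)$ with $|E|=84u+1=d/2$, carrying a positive flow that is conserved at every vertex.

\smallskip\noindent
\emph{A locally additive function.} For $c\in\R^V$, let $\partial c\in\R^E$ assign to each arc the value of $c$ at its tail minus the value at its head. Call $\partial c$ \emph{sparse} if it has at most $2u$ non-zero entries. In that case $c$ is constant on more than two thirds of the old vertices. Indeed, otherwise some union of level sets of $c$ would contain between one and two thirds of them, and each original edge leaving this union would yield a non-zero entry.

As $\partial c$ determines $c$ up to a constant, every sparse $y$ equals $\partial c_y$ for a unique $c_y$ that vanishes on more than two thirds of the old vertices. Put
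\[
\varphi(y)=2\sum_{\alpha\in V}c_y(\alpha).
\]
If $y$, $y'$, and $y+y'$ are sparse, then $c_y+c_{y'}-c_{y+y'}$ is constant, and its three terms have a common zero. Hence
\begin{equation}\label{eq:add}
\varphi(y+y')=\varphi(y)+\varphi(y').
\end{equation}
Also $\varphi(\lambda y)=\lambda\varphi(y)$, and $\varphi(\partial e_\alpha)=2$ for every vertex $\alpha$.

\smallskip\noindent
\emph{The function $f$.} Define $\iota(y)=(y,(r-1)y,0)\in\R^{d+1}$, with coordinates $1,\ldots,d+1$, and let $L=\{\iota(\partial c)\mid c\in\R^V\}$. We transfer sparsity and $\varphi$ to $L$ along~$\iota$. Two copies of the flow, followed by any last entry, form a vector orthogonal to~$L$. So the positive vectors $w\in L^\perp$ with $w_{d+1}>3r\max_{i\leq d}w_i$ form a non-empty open subset of~$L^\perp$. By avoiding countably many proper subspaces, we can choose such a $w$ that is orthogonal to no integer vector outside~$L$.

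Write $x\in X$ as $(x_0,\bar x)$, and let $\bar X=\{\bar x\mid x\in X\}$. Suppose $\bar x,\bar x'\in\bar X$ and $w\cdot\bar x=w\cdot\bar x'$. Then $\bar x-\bar x'=\iota(y)\in L$ for an integer vector $y$ with $r|y|=|\bar x-\bar x'|\leq 2ru$. So this difference is sparse. Choose a representative $\bar x^*$ of each level set of $w$ in $\bar X$, and put $g(\bar x)=\varphi(\bar x-\bar x^*)$. By~\eqref{eq:add},
\begin{equation}\label{eq:pot}
g(\bar x)-g(\bar x')=\varphi(\bar x-\bar x')\quad\text{whenever } w\cdot\bar x=w\cdot\bar x'.
\end{equation}
Now define
\[
f(x)=w\cdot\bar x+\varepsilon\,(x_0+g(\bar x)),
\]
with $\varepsilon>0$ so small that $w\cdot\bar x>w\cdot\bar x'$ implies $f(x)>f(x')$ on the finite set~$X$. This function is strictly increasing.

\smallskip\noindent
\emph{The properties.} The hypotheses of~(a) give $w\cdot\bar x\geq w\cdot\bar x'$ and $w\cdot\bar y\geq w\cdot\bar y'$. If one of these is strict, so are the corresponding hypothesis and the conclusion. If neither is, then \eqref{eq:add} and \eqref{eq:pot} show that $f(x+y)-f(x'+y')$ is the sum of $f(x)-f(x')$ and $f(y)-f(y')$.

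For~(b), let $\bar x_\alpha$ and $\bar x'_\alpha$ be the images under $\iota$ of the indicator vectors of the arcs leaving and entering $\alpha\in V$, and let coordinate $0$ be zero. Their total size is $r$ times the degree of~$\alpha$. The two sums agree, since every arc has one tail and one head. As $\bar x_\alpha-\bar x'_\alpha=\iota(\partial e_\alpha)$, we get $f(x_\alpha)=f(x'_\alpha)+2\varepsilon>f(x'_\alpha+e_0)$. Property~(c) follows from the choice of $w$ and~$\varepsilon$.

For~(d), we choose $g$ more carefully. Rescale the non-zero points of $\bar X$ to lie in the simplex $\Sigma=\{\xi\geq 0\mid w\cdot\xi=1\}$. This gives finitely many points, each with at most $u$ non-zero entries. If two of them differ by an element of $L$, that element is therefore sparse. Choose a representative $\xi^*$ in each class of these points modulo $L$, and put $g(\xi)=\varphi(\xi-\xi^*)$. Extend $g$ to a Lipschitz function on $\Sigma$, and then to the orthant by $g(\lambda\xi)=\lambda g(\xi)$. The result is Lipschitz, and it satisfies \eqref{eq:pot} on $\bar X$ because $\varphi$ is homogeneous. As $w$ is positive, $f$ is strictly increasing on the whole orthant for small enough~$\varepsilon$.
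\end{proof}

\noindent
To turn $f$ into a rule, give every shape one of the colours $0,\ldots,d$. Let $x_c(P)$ count, by colour, the ballots in $P$ that have alternative $c$ in the top, and define
\[
F^f(P)=\argmax_{c\in A}f(x_c(P)).
\]
Call the colouring \emph{rich} if each of the colours $1,\ldots,d$ is given to some shape with at most $m/2$ top alternatives.

\begin{lema}\label{lem:rule}
The $ru$-rule $F^f$ satisfies Anonymity, Neutrality, Reinforcement, Faithfulness, and T-Congruity. If the colouring is rich, then $F^f$ differs from every positional scoring rule on some profile of size at most~$3r$.
\end{lema}

\begin{proof}
Anonymity and Neutrality are immediate. Faithfulness and T-Congruity hold because $f$ is strictly increasing. If $a$ wins in both $P$ and $P'$, then Lemma~\ref{lem:scale}(a) shows that $a$ wins in $P+P'$, and that another alternative ties with it there exactly when it too wins in both. This is Reinforcement.

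Choose a set $A'$ of $\lfloor m/2\rfloor$ alternatives, an involution $\theta$ of $A$ with $A'\cap\theta A'=\emptyset$, and $a\in A'$. Let $b=\theta a$. For $1\leq i\leq d$, take a ballot $\pf_i$ of colour $i$ with $a\in T(\pf_i)\subseteq A'$, and put
\begin{equation}\label{eq:test}
P_\alpha=\sum_{i=1}^d\bigl(x_\alpha(i)\,\pf_i+x'_\alpha(i)\,\theta\pf_i\bigr).
\end{equation}
In $P_\alpha$, the vectors of $a$ and $b$ are $x_\alpha$ and $x'_\alpha$, and the vector of any other alternative is coordinatewise at most one of these two. So under $F^f$, alternative $a$ wins and $b$ loses in every $P_\alpha$.

Under a positional scoring function $s$, the lead of $a$ over $b$ in $P_\alpha$ is
\[
\sum_{i=1}^d\bigl(x_\alpha(i)-x'_\alpha(i)\bigr)\bigl(s_{\pf_i}(a)-s_{\pf_i}(b)\bigr).
\]
These leads sum to zero over $\alpha$. So one of them is not positive, and $F_s$ differs from $F^f$ on that profile.
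\end{proof}

\noindent
We are now ready for our main result.

\begin{teo}\label{thm:main}
For every $m\geq 8$ there is a voting rule $F$, defined for electorates of all sizes, with the following properties.
\begin{enumerate}
\item[(i)] It satisfies Anonymity, Neutrality, Continuity, Faithfulness, and T-Congruity.
\item[(ii)] It satisfies Reinforcement whenever the two electorates together have at most $p_m/700$ voters.
\item[(iii)] It differs from every positional scoring rule on some profile with at most three voters.
\item[(iv)] If $F_s$ is a positional scoring rule whose scores for a linear order are not all equal, and in particular if $F_s$ is in the Plurality Class, then $F(P)\nsubseteq F_s(P)$ for some profile $P$ with three voters.
\end{enumerate}
\end{teo}

\begin{proof}
We first count shapes. Exactly $p_{m-1}$ of them have an isolated alternative. At least $p_{m-1}$ have none, as one sees by adding a greatest element to each shape on $m-1$ alternatives. So at least $p_m/2$ shapes have none. In these, top and bottom are disjoint, so the shape or its reverse has at most $m/2$ top alternatives. Hence at least $p_m/4$ shapes have such a small top.

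Let $u=\lfloor p_m/700\rfloor\geq 3$. Then $d=168u+2\leq p_m/4-1$, so there is a rich colouring in which linear orders have colour~$0$. Take $r=1$ and let $F=F^f$, using the extension of $f$ from Lemma~\ref{lem:scale}(d). Lemma~\ref{lem:rule} gives (ii) and~(iii), and its arguments for Anonymity, Neutrality, Faithfulness, and T-Congruity apply to electorates of any size. The winners in $kP+P'$ maximise $f(x_c(P)+x_c(P')/k)$, by homogeneity. As $f$ is continuous, for large $k$ they also maximise $f(x_c(P))$. This proves~(i).

For~(iv), some position in a linear order scores differently from the first. So there is a linear order headed by $a$ or $b$ in which $b$ scores more than~$a$. Add it to the one profile in~\eqref{eq:test} that has two voters. All these profiles now have three voters, and $a$ still wins each of them under $F$, since $f(x_\alpha)>f(x'_\alpha+e_0)$. But the leads of $a$ over $b$ under $s$ now have a negative sum, so $a$ loses one of them under~$F_s$.
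\end{proof}

\noindent
By~(iv), the rule cannot be obtained from any member of the Plurality Class by breaking ties, even on three-voter profiles. The next result shows that the bound in~(ii) is optimal up to a factor of $O(m^2)$, and that the horizon grows linearly in~$n$.

\begin{teo}\label{thm:plurality}
For $n\geq 3$, the horizons of the positional scoring rules, the Plurality Class, and the Simple Plurality Class satisfy
\[
\lfloor n/3\rfloor\cdot\lfloor p_m/700\rfloor\;<\;H(m,n)\;\leq\;8m^2np_m.
\]
\end{teo}

\begin{proof}
Let $r=\lfloor n/3\rfloor$ and $u=\lfloor p_m/700\rfloor$. If $ru<n$, the lower bound is trivial. Otherwise $u\geq 3$, and it follows from Lemma~\ref{lem:rule} with the colouring just used.

For the upper bound, take $s$ from Theorem~\ref{thm:upper}. Adding $\pf$ to $C(\pf)-\pf$ produces a tied profile, so T-Congruity gives
\begin{equation}\label{eq:nontop}
A\setminus T(\pf)\subseteq F(C(\pf)-\pf)=F(-\pf).
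\end{equation}
As $F(-\pf)=F_s(-\pf)$, all non-top alternatives have the minimum score in $\pf$, which we may take to be~$0$. If $T(\pf)\neq A$, Partial Faithfulness implies that some top alternative scores more. Faithfulness implies that all top alternatives score the same.
\end{proof}

\noindent
The number three in Theorem~\ref{thm:main} cannot be lowered: on two-voter profiles, its axioms take effect with a population that is only linear in~$m$.

\begin{propi}\label{prop:two}
For the Simple Plurality Class, $H(m,2)\leq 24m$.
\end{propi}

\begin{proof}
Apply Lemma~\ref{lem:local} with $K=12$ and $n=2$. By Faithfulness and~\eqref{eq:nontop}, the sign of $e_{t,i}-e_{t,j}$ is $0$ if both or neither of $i,j$ are in $T(\pf_t)$, and it is $1$ if only $i$ is. For each shape with $T(\pf_t)\neq A$, fix one vector $v_t$ of the latter kind. The relation $\sg(v_t-v_{t'})\geq 0$ is complete and transitive, so it is represented by positive numbers~$k_t$. Let $s$ award $k_t$ points to the top alternatives of shape~$t$, and $0$ points in all other cases.

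Let $|P|\leq 2$. Adding a vector of sign $0$ preserves signs. So we may replace the contribution of each ballot to $v(P)$ by $v_t$ if its top contains $a$ but not $b$, by $-v_t$ in the opposite case, and by $0$ otherwise, never exceeding size~$4$. The result is $0$, $\pm v_t$, $\pm(v_t+v_{t'})$, or $v_t-v_{t'}$. In each case its sign is that of the lead of $a$ over $b$ under~$s$. As in Theorem~\ref{thm:upper}, we conclude that $F(P)=F_s(P)$.
\end{proof}

\noindent
Contraction makes ballots with the same top interchangeable, and the horizon drops accordingly. Here we can determine it up to a constant factor.

\begin{teo}\label{thm:mono}
For $n\geq 3$, the horizon of the Monotonic Simple Plurality Class satisfies
\[
\lfloor n/3\rfloor\cdot\lfloor m/340\rfloor\;<\;H(m,n)\;\leq\;12mn.
\]
\end{teo}

\begin{proof}
\emph{Lower bound.} Let $r=\lfloor n/3\rfloor$ and $u=\lfloor m/340\rfloor$. As before we may assume $u\geq 3$, and then $d\leq m/2$. Colour ballots by the size of their top: the sizes $1,\ldots,d$ receive the colours $1,\ldots,d$ in non-increasing order of $f(e_i)$, and larger sizes receive colour~$0$. This colouring is rich, so by Lemma~\ref{lem:rule} we only need to check Contraction.

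Suppose a voter contracts her top, keeps the winner $a$ in it, and moves from colour $i$ to colour~$j$. Then $f(e_j)\geq f(e_i)$. Let $x$ and $x'$ be the vectors that the other voters give to $a$ and to a rival~$b$. We use Lemma~\ref{lem:scale}(a). If $b$ was in her old top, then $f(x+e_i)\geq f(x'+e_i)$, hence $f(x)\geq f(x')$, and so $f(x+e_j)\geq f(x'+e_j)>f(x')$. If it was not, then $f(x+e_j)\geq f(x+e_i)\geq f(x')$. So $a$ still wins.

\smallskip\noindent
\emph{Upper bound.} Let $M=12mn$ and extend $F$ with $K=6n$. Applying Contraction to the tied profile $C(\pf)$ gives
\begin{equation}\label{eq:contr}
T(\pf')\subseteq F(\pf'-\pf)\quad\text{whenever } T(\pf')\subseteq T(\pf).
\end{equation}
If the two tops are equal, then $F(\pf'-\pf)$ meets $F(\pf-\pf')$, and so $\pf\approx\pf'$.

For $1\leq k<m$, fix ballots $\pf_k$ with nested tops of size $k$ that contain $a$ but not~$b$. Let $\nu_k(z)$ be the number of tops of size $k$ in $z$ that contain $a$, minus the number that contain~$b$. If $T(\pf)$ contains both or neither of $a,b$, then $\Delta\pf$ is tied. If it has size $k$ and contains $a$ but not $b$, then $\Delta\pf\approx\Delta(\pi\pf_k)\approx\Delta\pf_k$ for a suitable $\pi$ fixing $a$ and~$b$. The remaining case follows by applying~$\tau$. Therefore
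\begin{equation}\label{eq:nu}
\Delta z\approx\sum_k\nu_k(z)\,\Delta\pf_k\quad\text{whenever } |z|\leq n.
\end{equation}

To save a factor of $m$, we build a local order from ordinary profiles. Call $G_k=\pf_k+\pf_1+\tau\pf_1$ and $\tau G_k$ \emph{blocks}. We claim that $F(Q)$ meets $\{a,b\}$ for every sum $Q$ of blocks with $|Q|\leq M-3m$.

Suppose $c\in F(Q)\setminus\{a,b\}$, let $\pi=(a\,c)$, and let $G=\pf+\pf_1+\tau\pf_1$ be a block of~$Q$. We first show $c\in F(\pi G-G)$, using Lemma~\ref{lem:swap}(ii) for the pair $c,a$. The term $\pi\tau\pf_1-\tau\pf_1$ is tied. If $c\in T(\pf)$, then $c$ wins in $z=\pi\pf_1-\pf$ by~\eqref{eq:contr}, and hence in $z-\pi z$, which makes up the remaining terms. If $c\notin T(\pf)$, then $c$ wins in $\pi\pf_1$ by Faithfulness, and hence in $\pi\pf_1-\pf_1$. It also wins in $\pi\pf-\pf$: for the same reason if $a\in T(\pf)$, and because the two tops are equal otherwise.

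So $c$ wins in the profile $C(G)+\pi G-G$, which has $3m$ voters. Adding it to $Q$ and then removing the tied profile $C(G)$ shows that $c$ wins in $Q-G+\pi G$. Doing this for each block in turn gives $c\in F(\pi Q)$, that is, $a\in F(Q)$. This proves the claim.

For $\nu\in\Z^{m-1}$ with $|\nu|\leq(m-1)n$, let $Q(\nu)$ consist of $\nu_k$ copies of $G_k$ for each $\nu_k>0$ and $-\nu_k$ copies of $\tau G_k$ for each $\nu_k<0$. Put $\sg(\nu)=[F(Q(\nu))]$. We have $Q(-\nu)=\tau Q(\nu)$. Also, $Q(\nu)+Q(\nu')$ has at most $6(m-1)n\leq M-3m$ voters and arises from $Q(\nu+\nu')$ by adding profiles $G_k+\tau G_k$. Each of these elects both $a$ and $b$, by the claim and Neutrality. So $\sg$ is a local order of radius $(m-1)n$. By Lemma~\ref{lem:steinitz}, some $w\in\R^{m-1}$ represents it on vectors of size at most~$n$.

Let $|z|\leq n$ and $a\in F(z)$. The right-hand side of~\eqref{eq:nu} equals $\Delta Q(\nu(z))$, and $|Q(\nu(z))|\leq K/2$. By Lemma~\ref{lem:swap}(ii), $[F(z)]$ is thus the sign of $w\cdot\nu(z)$. Taking $z=\pf_k$ gives $w_k>0$, and taking $z=\pf_k-\pf_{k+1}$ gives $w_k\geq w_{k+1}$ by~\eqref{eq:contr}. By Neutrality, on profiles of size at most $n$, $F$ is the rule awarding $w_k$ points to each member of a top of size~$k$.
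\end{proof}

\noindent
At the last level of the hierarchy, three spare voters are enough, whatever the number of alternatives.

\begin{teo}\label{thm:uniform}
For every $n\geq 1$, the horizon of the Uniform Plurality rule satisfies $n\leq H(m,n)\leq n+3$.
\end{teo}

\begin{proof}
Let $M=n+3$. Strong Contraction, applied in both directions to ballots with equal tops, shows that only tops matter, as \citet{EF} observe. So we write ballots as sets. Partial Faithfulness and Neutrality now give Faithfulness. We repeatedly use that a winner survives the removal of other alternatives from tops.

First, $F(\{a\}+\{c\})$ contains $a$ and $c$. Otherwise, by symmetry, it contains neither, and adding a voter for one of its winners $c'$ makes $c'$ the only winner in a profile symmetric in $a,c,c'$. Hence $F(2\{a\}+\{c\})=\{a\}$.

If $S\cap\{a,b\}=\emptyset$, then any third winner in $S+2\{a,b\}$ would survive a contraction to a profile of this form. So, by symmetry,
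\begin{equation}\label{eq:u1}
F(S+2\{a,b\})=\{a,b\}.
\end{equation}
In the same way $F(\{a,b\}+\{b,c\}+\{a,c\})=\{a,b,c\}$, and so $c$ loses in $\{a,c\}+\{b,c\}+2\{a,b\}$. Therefore $a$ and $b$ are the winners in $(A\setminus\{b\})+(A\setminus\{a\})+2\{a,b\}$. Contracting this profile gives
\begin{equation}\label{eq:u2}
\{a,b\}\subseteq F(S+S'+2\{a,b\})
\end{equation}
whenever $S\cap\{a,b\}=\{a\}$ and $S'\cap\{a,b\}=\{b\}$. So far we have used at most four voters.

Let $U$ be the Uniform Plurality rule. We prove $F(P)=U(P)$ by induction on $|P|\leq n$. If all tops in $P$ share an alternative, this follows from Faithfulness and Reinforcement. Otherwise it suffices to show $F(P)\cap\{a,b\}=U(P)\cap\{a,b\}$ for any distinct $a\in F(P)$ and $b\in U(P)$.

Some top $S$ in $P$ omits~$b$. If it also omits $a$, let $P'=P-S$ and $j=2$. If not, then some top $S'$ contains $b$ but not $a$, because $b\in U(P)$. In that case let $P'=P-S-S'+\{a,b\}$ and $j=3$. In passing to $P'$, the scores of $a$ and $b$ stay the same and no other score rises. So by induction $F(P')\cap\{a,b\}=U(P)\cap\{a,b\}$, and this set contains~$b$. Finally, $P+j\{a,b\}$ is the sum of $P'$ and the profile in~\eqref{eq:u1} or~\eqref{eq:u2}. Applying Reinforcement to both decompositions gives $F(P)\cap\{a,b\}=F(P')\cap\{a,b\}$.
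\end{proof}

\subsection{The Anti-Plurality Class}

The function of Lemma~\ref{lem:scale} can also be used to value vetoes. We then use one more voter, whose task is to eliminate all alternatives but two.

\begin{teo}\label{thm:anti}
For $n\geq 4$, the horizon of the Anti-Plurality Class satisfies
\[
\lfloor (n-1)/3\rfloor\cdot\lfloor p_m/700\rfloor\;<\;H(m,n)\;\leq\;8m^2np_m.
\]
\end{teo}

\begin{proof}
For the upper bound, take $s$ from Theorem~\ref{thm:upper}. By B-Congruity, $A\setminus B(\pf)\subseteq F(C(\pf)+\pf)=F(\pf)$. So all non-bottom alternatives have the maximum score in~$\pf$. If $B(\pf)\neq A$, Partial Averseness implies that some bottom alternative scores less.

For the lower bound, let $r=\lfloor(n-1)/3\rfloor$ and $u=\lfloor p_m/700\rfloor$, where again we may assume $u\geq 3$. Let $\pf_*$ be the ballot that places $a$ and $b$ above all other alternatives and makes no further comparisons. Give its shape colour $d+1$. Give the colours $1,\ldots,d$ to distinct other shapes with $B(\pf)\neq A$, and colour $0$ to the rest. Let $y_c(P)$ count, by colour, the ballots with $c$ in the bottom, and let $F$ elect the alternatives minimising $f(y_c(P))$. This $ru$-rule is anonymous and neutral. It satisfies Partial Averseness and B-Congruity because $f$ is strictly increasing, and Reinforcement by Lemma~\ref{lem:scale}(a).

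For $1\leq i\leq d$, take a ballot $\pf_i$ of colour $i$ whose bottom contains $b$ but not~$a$. Define $P_\alpha$ by~\eqref{eq:test} with $\theta=\tau$. In $P_\alpha+\pf_*$ we have $y_a=x'_\alpha$, $y_b=x_\alpha$, and $y_c\geq e_{d+1}$ for every other~$c$. By Lemma~\ref{lem:scale}(b) and~(c), $a$ is the only winner. Under any positional scoring function, $a$ and $b$ score equally in $\pf_*$, so the leads of $a$ over $b$ in these profiles again sum to zero. Hence $F$ differs from every positional scoring rule on a profile of size at most $3r+1\leq n$.
\end{proof}

\subsection{Applications to Approval Voting}

\citet{EF} model approval ballots as partial orders whose top and bottom partition~$A$. On this domain, the Monotonic Simple Plurality Class becomes the family of size approval rules \citep{AV} with positive weights, and the Uniform Plurality rule becomes standard approval voting. Their axioms for these rules are those listed in Section~\ref{sec:model}, with Partial Faithfulness in place of Faithfulness.

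This change is harmless. Under Partial Faithfulness, Contraction gives $F(\pf)\subseteq F(\sigma\pf)=\sigma F(\pf)$ for every $\sigma$ preserving $T(\pf)$, and so $F(\pf)=T(\pf)$. Moreover, the proofs of Theorems~\ref{thm:mono} and~\ref{thm:uniform} use only that the domain is closed under permutations and that every non-empty proper subset of $A$ is a top. So they apply here as well.

\begin{coro}\label{cor:approval}
For approval ballots, the horizon of the size approval rules is $\Theta(mn)$ for $n\geq 3$, and the horizon of standard approval voting is at most $n+3$.
\end{coro}

\section{Conclusion}\label{sec:conclusion}

We have shown that the characterisations studied here all have counterparts for finite populations, but at very different prices. Table~\ref{tab:results} collects the bounds. With fifteen alternatives, the axioms settle the elections of up to three voters once the population reaches $6$ in the case of the Uniform Plurality rule, and $540$ in the case of the Monotonic Simple Plurality Class. For the Simple Plurality Class, $97$ billion voters are not enough.

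\begin{table}[ht]
\centering\small
\caption{Bounds on the horizon $H(m,n)$ for $n\geq 3$}\label{tab:results}
\smallskip
\begin{tabular}{lcc}
\toprule
Class & Lower & Upper\\
\midrule
Positional scoring rules (Thm.~\ref{thm:plurality}) & $\Omega(np_m)$ & $8m^2np_m$\\
Plurality and Simple Plurality (Thm.~\ref{thm:plurality}) & $\Omega(np_m)$ & $8m^2np_m$\\
Monotonic Simple Plurality (Thm.~\ref{thm:mono}) & $\Omega(mn)$ & $12mn$\\
Uniform Plurality (Thm.~\ref{thm:uniform}) & $n$ & $n+3$\\
\midrule
Anti-Plurality, for $n\geq 4$ (Thm.~\ref{thm:anti}) & $\Omega(np_m)$ & $8m^2np_m$\\
\midrule
Size approval rules (Cor.~\ref{cor:approval}) & $\Omega(mn)$ & $12mn$\\
Standard approval voting (Cor.~\ref{cor:approval}) & $n$ & $n+3$\\
\bottomrule
\end{tabular}
\end{table}

Two questions remain open. For the largest classes, our bounds differ by a factor of order $m^2$, which is logarithmic in~$p_m$. Also, the rules that give the linear growth in $n$ are defined only for bounded electorates. We do not know whether this growth persists among rules that, like the one in Theorem~\ref{thm:main}, satisfy every axiom other than Reinforcement for electorates of all sizes.

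\end{document}
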